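# Capacity of entanglement of typical eigenstates of the repulsive Lieb–Liniger gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of entanglement has been proposed as an indicator of integrability on the evidence of random-state models. In this work, we compute it for eigenstates of an interacting integrable Hamiltonian. We consider the Lieb–Liniger gas on a ring at any fixed repulsive coupling, with an interval occupying a fixed fraction of the ring as subsystem. The Bethe quantum numbers are occupied independently, following a piecewise continuous, rapidly decaying profile that lies strictly between zero and one on some interval. We prove that the capacity is extensive, determine its coefficient, and show that the entanglement spectrum is asymptotically Gaussian. The centre of the Gaussian is that of free fermions with the same quantum numbers. Its variance contains an additional term, given by a linear integral equation, which vanishes for the equal bipartition.

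*Keywords:* quantum entanglement, entanglement capacity, Lieb–Liniger model, Bethe ansatz, entanglement spectrum, sine kernel

## 1 Introduction

Random states serve as models for highly excited eigenstates of many-body systems. Haar-random states stand for chaotic systems and fermionic Gaussian states for integrable ones [1, 2]. The two classes are sharply separated by the capacity of entanglement, which is the variance of the modular Hamiltonian [3, 4]. For a fixed difference of subsystem dimensions, Wei [5] showed that the average capacity tends to $\pi^2/3-11/4$ over the Hilbert–Schmidt ensemble (see also [6]) and to $\pi^2/6-1$ over the Bures–Hall ensemble. Over fermionic Gaussian states it is extensive, and Bhattacharjee, Nandy and Pathak [7] proposed this as a signature of integrability.

Eigenstates of interacting integrable systems, however, are not Gaussian. Their entropy is numerically close to that of free fermions [8, 9], and they have been modelled as superpositions of few Gaussian states [10]. Schmidt spectra of Bethe states have been computed in finite chains [11]. The capacity of a generalized Gibbs ensemble follows from the thermodynamic Bethe ansatz [12, 13], but such an ensemble describes only a vanishing fraction of an eigenstate. To our knowledge, the capacity at a finite fraction has not been determined for typical eigenstates of any interacting integrable model.

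We solve this problem for the repulsive Lieb–Liniger gas with independently occupied quantum numbers. The capacity lives on the scale of the square root of the volume, so a comparison with free fermions at the order of the volume cannot determine it. Indeed, the free-fermion answer turns out to be wrong in general.

The proof writes a Bethe state exactly as an integral of Slater determinants, each acted on by a contraction in each subsystem. This yields upper bounds on Schatten norms, which complex interpolation turns into the distribution of the entanglement spectrum. The decoupling is of Hubbard–Stratonovich type and is related to Korepin's dual fields [14]. The reproducing kernels we use are those of de Branges [15].

Section 2 describes the model and states the results in propositions 1 and 2 and corollary 1. The proofs occupy section 3, and section 4 lists open questions. The quoted identities and matrix inequalities are collected in appendix A.

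## 2 Problem formulation and main results

Consider $N$ bosons on a ring of length $L$ with the Hamiltonian [16]
$$-\sum_a\partial_a^2+2c\sum_{a<a'}\delta(\mathsf x_a-\mathsf x_{a'}),\qquad c>0 .$$
An orthogonal eigenbasis is labelled by the sets $\mathcal I\subset\mathbb Z$ of $N$ quantum numbers [17, 18]. Define $\theta$ and the real numbers $p_j$, $j\in\mathbb Z$, by
$$\theta(p)=Lp+\sum_{a\in\mathcal I}2\arctan\frac{p-p_a}{c},\qquad \theta(p_j)=2\pi j+\pi\mathbf 1_{N\ \mathrm{even}} .\tag{1}$$
For $j\in\mathcal I$ these are the Bethe equations, which determine the rapidities uniquely. The other $p_j$ are the holes.

Fix $f\in(0,1)$ and let $A=[0,fL]$ and $B=[fL,L]$. The Fock space of the ring is the tensor product of those of $A$ and $B$. For the normalized eigenstate $\psi$ with reduced density matrix $\rho_A$, the modular Hamiltonian, entropy and capacity are
$$K=-\ln\rho_A,\qquad S=\operatorname{tr}\rho_AK,\qquad C=\operatorname{tr}\rho_AK^2-S^2 .$$

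**The ensemble.** A *profile* is a function $\vartheta:\mathbb R\to[0,1]$ that has finitely many discontinuities, decays faster than every exponential, and satisfies $0<\vartheta<1$ on some interval. Each $j\in\mathbb Z$ is placed in $\mathcal I$ independently with probability $\vartheta(j/L)$. The thermal fillings of Yang and Yang [17] are examples of profiles.

**The free-fermion data.** Let
$$Q_f(j,l)=\int_0^f e^{2\pi i(l-j)s}\,ds$$
be the sine kernel on $\ell^2(\mathbb Z)$, and let $H(\lambda)=-\lambda\ln\lambda-(1-\lambda)\ln(1-\lambda)$. Free fermions with quantum numbers $\mathcal I$ have entropy $S_{\rm free}=\operatorname{tr}H(Q_f|_{\mathcal I})$.

For a number $\vartheta\in[0,1]$, let $\omega$ be the diagonal operator with independent Bernoulli($\vartheta$) entries $\omega_j$. Define a measure on $[0,1]$ and its entropy by
$$\int g\,d\mu_{\vartheta,f}=\mathbb E\big[\omega_0\,g(\omega Q_f\omega)(0,0)\big],\qquad \mathsf s(\vartheta,f)=\int H\,d\mu_{\vartheta,f}.$$
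Lemma 4 shows that $\mathsf s$ is differentiable in $f$. For a profile we put $\sigma(\nu)=\partial_f\mathsf s(\vartheta(\nu),f)$.

**The interaction.** The limiting rapidity $k(\nu)$ at quantum number $L\nu$ is the unique solution of
$$k(\nu)+\int2\arctan\frac{k(\nu)-k(\nu')}{c}\,\vartheta(\nu')\,d\nu'=2\pi\nu .\tag{2}$$
Put
$$\varphi(p)=\frac{2c}{c^2+p^2},\qquad (\mathsf Tg)(\nu)=\frac1{2\pi}\int\varphi\big(k(\nu)-k(\nu')\big)g(\nu')\,dk(\nu').$$
Since $\sup\mathsf T\vartheta<1$, there is a unique bounded solution of
$$v=\mathsf T(\sigma+\vartheta v).\tag{3}$$

We can now state the main results.

**Proposition 1.** *Fix $c>0$, $f\in(0,1)$ and a profile $\vartheta$. As $L\to\infty$, the ratio $C/L$ converges in probability and in mean to*
$$\mathcal C_c(f)=\int d\nu\int\lambda(1-\lambda)\left(\ln\frac{1-\lambda}{\lambda}+v(\nu)\right)^2d\mu_{\vartheta(\nu),f}(\lambda),\tag{4}$$
*and $\mathcal C_c(f)>0$.*

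**Proposition 2.** *Under the same assumptions, $(S-S_{\rm free})/\sqrt L\to0$ and*
$$\sup_{t\in\mathbb R}\left|\operatorname{tr}\Big[\rho_A\mathbf 1\Big(K\le S+t\sqrt{L\,\mathcal C_c(f)}\Big)\Big]-\int_{-\infty}^t\frac{e^{-s^2/2}}{\sqrt{2\pi}}\,ds\right|\to0,$$
*both in probability.*

Let $\mathcal C_{\rm free}(f)$ denote (4) with $v=0$. It is the coefficient for free fermions with the same profile.

**Corollary 1.** *Fix $c>0$ and a profile $\vartheta$.*

*(a) For the equal bipartition, $\mathcal C_c(1/2)=\mathcal C_{\rm free}(1/2)$.*

*(b) If $\vartheta$ takes only the values $0$ and $1/2$, then for every $f\ne1/2$,*
$$\mathcal C_c(f)-\mathcal C_{\rm free}(f)=\frac{f(1-f)}4\int_{\vartheta=1/2}v^2\,d\nu>0 .$$

*(c) With $\epsilon=\ln((1-\vartheta)/\vartheta)$ and $v_0=\mathsf T(H(\vartheta)+\vartheta v_0)$,*
$$\lim_{f\to0}\frac{\mathcal C_c(f)}{f}=\int_{0<\vartheta<1}\vartheta(1-\vartheta)(\epsilon+v_0)^2\,d\nu .$$

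By proposition 2 and part (b), the capacity can detect at order $L$ an interaction that the entropy misses even at order $\sqrt L$. The mechanism is that particles in $A$ increase its effective length through their scattering shifts. Their numbers fluctuate on the scale $\sqrt L$, so the effective value of $f$ fluctuates, and the modular Hamiltonian responds with slope $\sigma$.

**Remark 1.** Part (c) checks (4) against thermodynamics. If $0<\vartheta<1$ everywhere, then $H(\vartheta)=\vartheta\epsilon+\ln(1+e^{-\epsilon})$ gives
$$(1-\mathsf T\vartheta)(\epsilon+v_0)=\epsilon+\mathsf T\ln(1+e^{-\epsilon}).$$
The right side is the driving term of the Yang–Yang equation. The limit in (c) is therefore the capacity density of the generalized Gibbs ensemble [12, equation (1.1)].

**Remark 2.** Proposition 1 confirms, for this model, the extensive capacity proposed in [7]. We make no converse claim, since energy sharing at finite temperature can also make the capacity extensive [19].

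## 3 Derivation of capacity formulas

Section 3.1 states a relation between the entanglement spectrum of a single eigenstate and a function of independent bits. Sections 3.2–3.5 prove it, and sections 3.6 and 3.7 take the thermodynamic limit. By rescaling lengths we set $c=1$.

### 3.1 Capacity relation

In sections 3.1–3.5, $\mathcal I$ is any deterministic set such that, for a fixed $\kappa$,
$$1\le N\le\kappa L,\qquad \mathcal I\subset[-\kappa L\ln L,\ \kappa L\ln L].\tag{5}$$
We write $X\prec Y$ or $X=\tilde O(Y)$ if $|X|\le c_1(\ln L)^{c_2}Y$ for large $L$, with constants depending only on $f$ and $\kappa$. The symbol $\tilde O_1$ denotes such a bound in trace norm. *Negligible* means smaller than every power of $1/L$. We use the scales
$$b=\lfloor L^{3/5}\rfloor,\qquad w=L^{0.48},\qquad R=L^{-0.49}.$$

Cover the interval in (5) minimally by disjoint blocks $\beta$ of $b$ consecutive integers, with union $W$. Let $q_\beta$ be the value of $p_j$ at the first site of $\beta$, and write $\theta_j'=\theta'(p_j)$. By (1), $p_j=O(\ln L)$ on $W$, all derivatives of $\theta$ are $O(L)$, and
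$$\theta'(p)-\sum_{a\in\mathcal I}\varphi(p-p_a)=L,\qquad \sum_{a\in\mathcal I}\frac{\varphi(p-p_a)}{\theta'(p)}\le\frac{2\kappa}{1+2\kappa}.\tag{6}$$

Let $\Pi$ be the spectral projection of $\bigoplus_\beta Q_f|_\beta$ for the eigenvalues above $1/2$. Let $\iota:\mathbb C^{\mathcal I}\to\mathbb C^W$ be the inclusion. Choose an orthonormal eigenbasis $o_1,\dots,o_N$ of $\iota^*\Pi\iota$, with eigenvalues $\lambda_i$ and with $o_i$ supported in a block $\beta(i)$.

Let $\varepsilon_i$ be independent Bernoulli($\lambda_i$) variables, with laws $\mathsf P_i$, joint law $\mathsf P$ and expectation $\mathsf E$. Define
$$\tilde{\mathsf P}_i=\max(\mathsf P_i,L^{-10}),\qquad K_0=-\sum_i\ln\tilde{\mathsf P}_i(\varepsilon_i).$$
By (6), there is a unique random function $\delta f$ satisfying
$$\theta'(p)\,\delta f(p)=\sum_i\varphi(p-q_{\beta(i)})(\varepsilon_i-\lambda_i)+\sum_{a\in\mathcal I}\varphi(p-p_a)\,\delta f(p_a).\tag{7}$$
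Put $S_\beta(g)=\operatorname{tr}H(Q_g|_{\mathcal I\cap\beta})$ for $g\in[0,1]$, and $S_\beta(g)=0$ otherwise. Finally, let
$$K_*=K_0+\sum_\beta\big[S_\beta(f+\delta f(q_\beta))-S_\beta(f)\big].\tag{8}$$

**Lemma 1.** *For every $\mathcal I$ satisfying (5) and every real $\tau$,*
$$\operatorname{tr}\rho_Ae^{i\tau K}-\mathsf E\,e^{i\tau K_*}\prec|\tau|L^{0.49}+L^{-1/5}.\tag{9}$$
*Moreover, $S=\mathsf EK_*+\tilde O(L^{0.49})$ and $C=\operatorname{Var}K_*+\tilde O(L^{0.99})$.*

### 3.2 Bethe states as superpositions of Slater determinants

Let $h(p,q)=1-i(p-q)$. For real $q_1,\dots,q_n$, the Bethe function on the sector $\mathsf x_1<\dots<\mathsf x_n$ is
$$\Psi_q(\mathsf x)=\sum_{\pi}\operatorname{sgn}\pi\prod_{a<a'}h(q_{\pi a},q_{\pi a'})\,e^{i\sum_aq_{\pi a}\mathsf x_a}.$$
Write $\Omega(q)=\prod_{a,a'}h(q_a,q_{a'})$ and $\hat F(q)=\int F\Psi_q$. For an $N$-subset $J\subset W$, grouping the permutations gives the usual cutting formula [14]
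$$\Psi_{p_J}=\sum_{J=I\sqcup I'}\operatorname{sgn}(I,I')\prod_{j\in I,\,l\in I'}h(p_j,p_l)\ \Psi_{p_I}|_A\otimes\Psi_{p_{I'}}|_B .\tag{10}$$
In particular, $\rho_A$ has rank at most $2^N$.

We identify a bipartite vector with its bilinear form on test functions $F_A,F_B$. We write $\|\cdot\|_{(s)}$ for its Schatten norm with exponent $2/(1+s)$.

**Factorizing the interaction.** Put $\zeta(p)=-ip/(1-ip)$ and $u(p)=(\zeta(p)^r/\sqrt r)_{r\ge1}\in\ell^2$. With $(u,u')=\sum_ru_r\overline{u_r'}$, we have for real $p,q$
$$h(p,q)=(1-ip)(1+iq)\,e^{-(u(p),u(q))}.\tag{11}$$
Write $\xi(q)=\sum_au(q_a)$, $\xi_I=\xi(p_I)$ and $\Xi=\xi_{\mathcal I}$.

The first $D=\lceil\ln^4L\rceil$ coordinates of $\ell^2$ are called *low* and the others *high*. For $p=O(\ln L)$, the high parts of $u(p)$ and $u'(p)$ are negligible in $\ell^1$. Let $\mathcal V$ be the span of $\mathbb C^D$ and the vectors $u(p_j)$, $j\in W$. We normalize its Lebesgue measure by $\int e^{-\|y\|^2}dy=1$.

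For $0\le n\le N$ and $y\in\mathcal V$, set $m=f\Xi+y$, $m'=\Xi-m$, and
$$E_A(p)=(1-ip)^ne^{-(u(p),m)},\qquad E_B(p)=(1-ip)^{N-n}e^{-(u(p),m')},$$
$$\Theta_A(p)=e^{ifLp}\,\overline{E_A}/E_A,\qquad \Theta_B(p)=e^{i(1-f)Lp}\,\overline{E_B}/E_B .$$
The products $E=E_AE_B$ and $\Theta=\Theta_A\Theta_B$ do not depend on $(n,y)$. By (11), $\Theta$ is a constant times $e^{i\theta}$.

For test functions with $n$ and $N-n$ particles, define
$$g_A(q)=\frac{e^{-\|m\|^2/2}\hat F_A(q)}{\prod_aE_A(q_a)},\qquad g_B(q)=e^{-\|m'\|^2/2}\hat F_B(q)\prod_a\frac{\overline{E_A(q_a)}}{E(q_a)}.$$
Identity (11) gives
$$|g_A|^2=e^{-\|\xi-m\|^2}|\hat F_A|^2/\Omega,\qquad |g_B|^2=e^{-\|\xi-m'\|^2}|\hat F_B|^2/\Omega .\tag{12}$$
By the Plancherel formula (A.1), the maps $F_A\mapsto g_A$ and $F_B\mapsto g_B$ are therefore contractions into fermionic Fock space.

**The superposition.** Define a linear map $\mathcal B$ on $\bigwedge^N\mathbb C^W$ by its values on the standard basis,
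$$\mathcal Be_J=e^{-\|\Xi\|^2/2}\,\Psi_{p_J}\Big/\prod_{j\in J}E(p_j)\sqrt{\theta_j'}.$$
Thus $\mathcal Be_{\mathcal I}$ is proportional to $\psi$. For $|I|=n$, introduce the rank-one form
$$\mathcal T_y(I,I')=\operatorname{sgn}(I,I')\,e^{i\operatorname{Im}(m,m')}g_A(p_I)\,g_B(p_{I'})\prod_{j\in I\cup I'}(\theta_j')^{-1/2}.$$
By (11), the product in (10) equals
$$\prod_{j\in I}E_B(p_j)\prod_{l\in I'}\overline{E_A(p_l)}\ e^{(m,m')-(\xi_I-m,\,\xi_{I'}-m')}.$$
Hence the $(I,I')$ term of $\mathcal Be_J$ is
$$\mathcal T_y(I,I')\,e^{-(\xi_I-m,\,\xi_{I'}-m')}\qquad\text{for every }y.\tag{13}$$
The Gaussian integral $\int e^{(\xi_I-m,\,\xi_{I'}-m')}dy$ equals one. We obtain the exact decomposition
$$\mathcal B=\sum_{n=0}^N\int_{\mathcal V}\mathcal B_{n,y}\,dy,\qquad \mathcal B_{n,y}e_J=\sum_{J=I\sqcup I',\ |I|=n}\mathcal T_y(I,I').\tag{14}$$

Call $(n,y)$ *admissible* if there are $I,I'\subset W$ of sizes $n$ and $N-n$ with $\|\xi_I-m\|\le L^{2/3}$ and $\|\xi_{I'}-m'\|\le L^{2/3}$. In that case $\|y_{\rm low}\|\prec L$ and $\|y_{\rm high}\|\le2L^{2/3}$.

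The bound $|\Psi_q|\le n!\,\Omega(q)^{1/2}$ and (12) show that
$$\|\mathcal T_y(I,I')\|_{(s)}\le\exp\big(\tilde O(L)-\tfrac12\|\xi_I-m\|^2-\tfrac12\|\xi_{I'}-m'\|^2\big).$$
Since $\dim\mathcal V\prec L$, the inadmissible pairs contribute to $\|\mathcal B\chi\|_{(s)}$ at most
$$\|\chi\|\exp\big(\tilde O(L)-L^{4/3}/4\big).\tag{15}$$

**Reproducing kernels.** For a unimodular function $\Theta_\bullet$, let
$$\mathcal K_{\Theta_\bullet}(p,q)=i\,\frac{1-\Theta_\bullet(p)/\Theta_\bullet(q)}{p-q}.$$
In each variable, $g_A$ is analytic and $O(1/|q|)$ in the closed upper half-plane, and $g_A/\Theta_A$ has these properties in the lower one. Cauchy's formula gives
$$g_A(p)=\int\mathcal K_{\Theta_A}(p,q)\,g_A(q)\,\frac{dq}{2\pi}$$
in each variable. Likewise $g_B/\Theta_A$ is reproduced by $\mathcal K_{\Theta_B}$, so $g_B$ is reproduced by $\mathcal K_\Theta-\mathcal K_{\Theta_A}$.

It follows that $\mathcal B_{n,y}$ is the exterior power of the one-body map
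$$e_j\mapsto(\theta_j')^{-1/2}\big(\mathcal K_{\Theta_A}(p_j,\cdot)\oplus(\mathcal K_\Theta-\mathcal K_{\Theta_A})(p_j,\cdot)\big),\tag{16}$$
followed by a contraction on each subsystem.

We need the Gram matrices of the two components of (16). We compute them at the points $y^\sharp=y_{\rm low}+\mathsf a$, where $(n,y)$ is admissible and $\mathsf a\in\mathbb C^D$ has norm at most one. With $I$ as in the definition of admissibility, the phase of $\Theta_A$ at $y^\sharp$ is
$$fLp+\sum_{j\in I}2\arctan(p-p_j)+2\operatorname{Im}\big(u(p),f\Xi+y^\sharp-\xi_I\big)+\text{const}.$$
Since $|\zeta|\le1$ for $\operatorname{Im}p\ge-1/2$, the third term continues analytically to $|\operatorname{Im}p|<1/2$ and is $\tilde O(L^{2/3})$ there. The phase is therefore increasing on the real line, and $|\Theta_A|\le e^{-fL/8}$ on $\operatorname{Im}p=1/4$. The same holds for $\Theta_B$, with $1-f$ in place of $f$.

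The product $\mathcal K_{\Theta_A}(p,q)\mathcal K_{\Theta_A}(q,p')$ equals
$$\frac{1+\Theta_A(p)/\Theta_A(p')-\Theta_A(q)/\Theta_A(p')-\Theta_A(p)/\Theta_A(q)}{(q-p)(q-p')}.$$
Integrate it against $dq/2\pi$ along $\operatorname{Im}q=1/4$. The first two terms give zero and the third is exponentially small. Moving the last term to $\operatorname{Im}q=-1/4$ leaves the residues, which give $\mathcal K_{\Theta_A}(p,p')$, and another exponentially small term. The same computation applies to $\Theta_B$. Also, $\mathcal K_\Theta(p_j,p_l)=\theta_j'\delta_{jl}$ by (1).

To record the result, identify $\mathbb R\times\mathbb C^D$ with Euclidean $\mathbb R^d$, where $d=2D+1$. For $x=(x_0,x_1)$ put
$$\eta_x(p)=2x_0\arctan p+2\operatorname{Im}(u(p),x_1),\qquad f_x(p)=f+\eta_x'(p)/\theta'(p).$$
With $\phi_j=2\pi fj+\eta_x(p_j)$, define a matrix on $\mathbb C^W$ by
$$G_x(j,l)=\frac{e^{i(\phi_l-\phi_j)}-1}{i(p_l-p_j)\sqrt{\theta_j'\theta_l'}},\qquad G_x(j,j)=f_x(p_j).\tag{17}$$
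For $x^\sharp=(n-fN,y^\sharp)$, the phase of $\Theta_A$ is $f\theta+\eta_{x^\sharp}$ plus a constant. Hence $0<f_{x^\sharp}<1$, and the two Gram matrices are $G_{x^\sharp}$ and $1-G_{x^\sharp}$ up to exponentially small errors.

Finally, apply the same reasoning to the whole interval $[0,L]$, with $n=N$ and $m=\Xi$. Now $\Theta$ is bounded in the upper half-plane, so the contours can be moved to infinity and the Gram matrix is exactly the identity. This proves
$$\|\mathcal B\chi\|\le\|\chi\|.\tag{18}$$

### 3.3 One-body estimates

**Lemma 2.** *Suppose that $0\le f_x\le1$. Put $r_x=\|x\|+L^{2/5}$ and $\mathsf e_x=L^{2/5}+L^{-2/5}\|x\|$. Then*
$$G_x=\bigoplus_\beta Q_{f_x(q_\beta)}|_\beta+\tilde O_1(\mathsf e_x)=\Pi+\Delta+\tilde O_1(\mathsf e_x),$$
*where $\Delta$ is Hermitian, $\|\Delta\|\le1$ and $\operatorname{rank}\Delta\prec r_x$. Moreover, $Q_f|_W$ and $\bigoplus_\beta Q_f|_\beta$ both equal $\Pi+\tilde O_1(L^{2/5})$.*

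*Proof.* Regard $p_j$ as a smooth function of $j/L$. Its first derivative is bounded above and below, and its higher derivatives are bounded. Consequently
$$\frac1{(p_l-p_j)\sqrt{\theta_j'\theta_l'}}-\frac1{2\pi(l-j)}$$
is $1/L$ times a function of $(j/L,l/L)$ that is bounded in $C^3$. By (A.6), replacing the first fraction by the second in (17) costs $\tilde O_1(1)$.

The matrix $1/(l-j)$ between a block and the sites to its right is a submatrix of a Hilbert matrix. The latter is positive with trace $O(\ln L)$. Removing all entries between different blocks therefore costs $\tilde O_1(L/b)$. The same argument applies to $Q_f|_W$.

Inside a block, write $\phi_j$ as an affine function of slope $2\pi f_x(q_\beta)$ plus a remainder $\varpi_j$. Up to conjugation by a diagonal unitary, the difference from $Q_{f_x(q_\beta)}$ is
$$\int_0^1e^{-it\varpi_j}\,\frac{\varpi_l-\varpi_j}{2\pi(l-j)}\,e^{it\varpi_l}\,dt .$$
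The divided difference has $C^3$ norm $\tilde O(b\|x\|/L^2)$ in the variables $(j/b,l/b)$. By (A.6), all blocks together contribute $\tilde O_1(b\|x\|/L)$. This proves the first equality.

The compression $P$ to a block of a Fourier projection onto an arc satisfies $\operatorname{tr}(P-P^2)=O(\ln b)$. It is therefore within $O(\ln b)$ in trace norm of its spectral projection above $1/2$, whose rank is $\operatorname{tr}P+O(\ln b)$. Apply this to $Q_f$ and to $\pm(Q_{f_x(q_\beta)}-Q_f)$, using $f_x-f\prec\|x\|/L$. ∎

Define $U(p)=(1,u(p)_{\rm low})\in\mathbb R^d$ and
$$\mathcal Fx=\sum_{a\in\mathcal I}U(p_a)\big(f_x(p_a)-f\big),\qquad X=\sum_iU(q_{\beta(i)})(\varepsilon_i-\lambda_i),$$
$$\mathcal S(x)=\sum_\beta\big[S_\beta(f_x(q_\beta))-S_\beta(f)\big].$$
By (11), $\eta_{U(q)}'(p)=\varphi(p-q)$ up to a negligible error when $p,q=O(\ln L)$.

The linear map $\mathcal F$ factors through $\mathbb R^{\mathcal I}$. Multiplying its two factors in the opposite order gives the matrix $\varphi(p_a-p_{a'})/\theta_a'$, up to a negligible error. By (6), this is a strict contraction of $\ell^\infty$. Summing the Neumann series, and using (A.4), we find
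$$\|(1-\mathcal F)^{\pm1}\|\prec1,\qquad \mathcal S(x)-\mathcal S(x')\prec1+\|x-x'\|.\tag{19}$$
For $x=(1-\mathcal F)^{-1}X$, the function $f_x-f$ solves (7) up to a negligible error on the range $p=O(\ln L)$. Hence
$$K_*=K_0+\mathcal S\big((1-\mathcal F)^{-1}X\big)+\tilde O(1).\tag{20}$$

### 3.4 Schatten norm bound

Write $\Pi^1=\Pi$, $\Pi^0=1-\Pi$ and $o_\varepsilon=\bigwedge_i\Pi^{\varepsilon_i}o_i$. These vectors are orthogonal, with $\|o_\varepsilon\|^2=\mathsf P(\varepsilon)$. After a choice of phase they sum to $e_{\mathcal I}$.

Let $\gamma$ be the centred Gaussian density on $\mathbb R^d$ with variance $w^2$ in each coordinate. Let $\mathfrak B$ be a centred ball of radius $\sqrt L(\ln L)^{c_3}$. For complex $z$, define
$$\Gamma_z(X)=\int_{\mathfrak B}\gamma(X-Y')\,e^{-z\mathcal S((1-\mathcal F)^{-1}Y')/2}\,dY',\qquad \chi_z=\sum_\varepsilon e^{-zK_0/2}\,\Gamma_z(X)\,o_\varepsilon .$$
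The vector $\chi_z$ is a smoothed version of $e^{-zK_*/2}e_{\mathcal I}$. By Hoeffding's inequality we can fix $c_3$ so that $\mathsf E(1-\Gamma_0)$ is negligible. Then $\|\chi_0-e_{\mathcal I}\|$ is negligible too.

**Lemma 3.** *If $|s|$, $|\operatorname{Re}z|$ and $|\operatorname{Im}z|$ are at most $R$, then*
$$\ln\|\mathcal B\chi_z\|_{(s)}\le\ln Z(s,z)+\tilde O\big(1+|s-\operatorname{Re}z|\sqrt L\big),$$
*where*
$$Z(s,z)=\Big(\sum_\varepsilon\big[\mathsf P(\varepsilon)e^{-K_0\operatorname{Re}z}\big]^{1/(1+s)}\Big)^{(1+s)/2}.$$

*Proof. Step 1: reduction to one Slater determinant.* We have $\ln Z\prec RL$ and $\|\chi_z\|\le e^{\tilde O(L)}$. By (15), we may discard the inadmissible pairs in (14). Fix an admissible $(n,y)$ and a point $Y'\in\mathfrak B$, and put
$$x=(n-fN,y_{\rm low}),\qquad Y=(1-\mathcal F)x,\qquad x'=(1-\mathcal F)^{-1}Y'.$$
Choose $t=(t_0,t_1)\in\mathbb R^d$ with $\|t\|\le1/w$ and $t\cdot(Y-Y')=-\|Y-Y'\|/w$. Insert the representation
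$$\gamma(X-Y')=\int_{\mathbb R^d}e^{(t+it')\cdot(X-Y')+w^2(t+it')^2/2}\,\frac{dt'}{(2\pi)^d}.\tag{21}$$
For each $t'$, the vector $\sum_\varepsilon e^{-zK_0/2+(t+it')\cdot X}o_\varepsilon$ is the Slater determinant $\wedge V=\bigwedge_iVo_i$, where
$$Vo_i=\sum_{\varepsilon=0,1}\tilde{\mathsf P}_i(\varepsilon)^{z/2}\,e^{(\varepsilon-\lambda_i)(t+it')\cdot U(q_{\beta(i)})}\,\Pi^\varepsilon o_i .$$
The vectors $\Pi^\varepsilon o_i$ are mutually orthogonal, so
$$\|V^*V-1\|\prec1/w,\qquad \|V-\iota\|\prec1/w+\|t'\|.$$
We claim that
$$\ln\|\mathcal B_{n,y}(\wedge V)\|_{(s)}\le\ln Z+t\cdot Y+\tfrac s2\mathcal S(x)-\|y_{\rm high}\|^2+\mathcal E,\tag{22}$$
where $\mathcal E\prec L/w$ always, and
$$\mathcal E\prec1+RL^{-1/35}\|x\|\qquad\text{if }\|t'\|\le L^{-1/5}.\tag{23}$$

*Step 2: moving the reference point.* Let $y^\sharp=y_{\rm low}+t_1/2$ and $\mathsf a'=y^\sharp-y$. Since (13) is independent of $y$ and $|I|=n$,
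$$\mathcal T_y(I,I')=\mathsf c\,\mathcal T_{y^\sharp}(I,I')\prod_{j\in I}d_A(j)\prod_{l\in I'}d_B(l),$$
where
$$d_A(j)=e^{-t_0-(u(p_j),\mathsf a')},\qquad d_B(j)=e^{(\mathsf a',u(p_j))},\qquad \mathsf c=e^{t_0n+(m,\mathsf a')-(\mathsf a',m')+\|\mathsf a'\|^2}.$$
Both multipliers are $1+\tilde O(1/w)$. Up to negligible errors, $d_A(j)/d_B(j)=e^{-t\cdot U(p_j)}$. Expanding the exponent of $\mathsf c$ gives
$$\ln|\mathsf c|=t\cdot x+\sum_{a\in\mathcal I}\big(f\,t\cdot U(p_a)-\ln|d_B(a)|\big)-\|y_{\rm high}\|^2+O(1).\tag{24}$$

Write $G=G_{x^\sharp}$. By (16), the norm in (22) is at most $|\mathsf c|$ times that of a Slater determinant with Gram matrices
$$M_A=V^*d_A^*Gd_AV,\qquad M_B=V^*d_B^*(1-G)d_BV.$$
The exponentially small errors in the Gram matrices are absorbed in the errors below. So is the difference between $x^\sharp$ and $x$, which has norm at most one.

Put $M=M_A+M_B$, $\mathsf C=M^{-1/2}M_AM^{-1/2}$ and $\alpha=1/(1+s)$. By (A.3), the logarithm of the norm of this determinant is
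$$\tfrac12\ln\det M+\tfrac s2\operatorname{tr}H_\alpha(\mathsf C).\tag{25}$$
Since $M=1+\tilde O(1/w)$ and $\|x\|\prec L$, this already gives (22) with $\mathcal E\prec L/w$. In steps 3 and 4 we assume $\|t'\|\le L^{-1/5}$.

*Step 3: the determinant.* Let a bar denote the quantities obtained by replacing $G$ with $\Pi$ and freezing $d_A,d_B$ at the first site of each block. Then $d_A-\bar d_A$ and $d_B-\bar d_B$ are $\tilde O_1(b/w)$. Define
$$\mathcal L=\sum_{a\in\mathcal I}\big[G(a,a)\ln|d_A(a)|+(1-G(a,a))\ln|d_B(a)|\big].$$
The matrices $\bar M_A$ and $\bar M_B$ are diagonal in the basis $o_i$. In them, the factor $e^{\varepsilon\,t\cdot U}$ from $V$ cancels the ratio $\bar d_A/\bar d_B$. The barred version of (25) therefore equals $\ln Z+\bar{\mathcal L}$, up to a negligible error.

We have $M-\bar M=V^*\mathsf DV$ with $\|\mathsf D\|_1\prec(r_x+b)/w$. Indeed, $\|G-\Pi\|_1\prec r_x$ by lemma 2, and the terms containing $G-\Pi$ cancel when $d_A=d_B=1$. Expanding the logarithms to first order gives
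$$\tfrac12\ln\frac{\det M}{\det\bar M}=\tfrac12\operatorname{tr}\iota^*\mathsf D\iota+\tilde O\Big(\frac{r_x+b}{wL^{1/5}}\Big)=\mathcal L-\bar{\mathcal L}+\tilde O\Big(\frac{r_x+b}{wL^{1/5}}\Big).$$
This error obeys (23). Since $G(a,a)=f_{x^\sharp}(p_a)$, equation (24) gives
$$\ln|\mathsf c|+\mathcal L=t\cdot(x-\mathcal Fx)-\|y_{\rm high}\|^2+O(1).$$

*Step 4: the entropy.* Let $\Delta'=\iota^*\Delta\iota$, with $\Delta$ from lemma 2. The preceding estimates give
$$\mathsf C=\bar{\mathsf C}+\Delta'+\tilde O_1(\mathsf e_x+L^{-1/5}r_x),\qquad \|\bar{\mathsf C}-\iota^*\Pi\iota\|\prec L^{-1/5}.$$
Write $\mathcal D_g(P)=\operatorname{tr}g(P+\Delta')-\operatorname{tr}g(P)$. By (A.4) and lemma 2,
$$\operatorname{tr}H_\alpha(\mathsf C)-\operatorname{tr}H_\alpha(\bar{\mathsf C})=\mathcal D_{H_\alpha}(\bar{\mathsf C})+\tilde O(\mathsf e_x+L^{-1/5}r_x),\qquad \mathcal D_H(\iota^*\Pi\iota)=\mathcal S(x)+\tilde O(\mathsf e_x).$$

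Let $g$ be $H$ mollified on the scale $\ell=L^{-2/35}$. Then
$$\|H'-g'\|_{L^1}=O(\ell^{1/2}),\qquad \|H_\alpha'-H'\|_{L^1}=O(R),\qquad \int\tau^2|\hat g(\tau)|\,d\tau=O(\ell^{-3}).$$
The two inequalities (A.5) yield
$$\mathcal D_{H_\alpha}(\bar{\mathsf C})-\mathcal D_H(\iota^*\Pi\iota)\prec r_x\big(\ell^{1/2}+R+L^{-1/5}\ell^{-3}\big)\prec r_xL^{-1/35}.$$
After multiplication by $s/2$, all these errors obey (23). This proves the claim.

*Step 5: integration.* Multiply the bound (22) by the scalar factors in (21) and in $\Gamma_z$. The logarithm of the product is at most
$$\ln Z-\frac{\|Y-Y'\|}{w}-\frac{w^2\|t'\|^2}2-\|y_{\rm high}\|^2+\frac{s\,\mathcal S(x)-\operatorname{Re}z\,\mathcal S(x')}2+\mathcal E+1 .$$
By (19), $\|x\|\prec\sqrt L+\|Y-Y'\|$ and
$$s\,\mathcal S(x)-\operatorname{Re}z\,\mathcal S(x')\prec1+R\|Y-Y'\|+|s-\operatorname{Re}z|\sqrt L .$$
Since $Rw=L^{-0.01}$, the terms $\tilde O(R\|Y-Y'\|)$ are dominated by $\|Y-Y'\|/w$. In (23) we also have $RL^{-1/35}\sqrt L\le1$. If $\|t'\|>L^{-1/5}$, then $\mathcal E\prec L^{0.52}$ is dominated by $w^2\|t'\|^2/4\ge L^{0.56}/4$.

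What remains is a Gaussian integral over $t'$ and $y_{\rm high}$, a sum over $n$, and integrals over $y_{\rm low}$ and $Y'$. The last two run over balls of radius $\tilde O(L)$ in dimension $\tilde O(1)$. Together they contribute a factor $e^{\tilde O(1)}$. ∎

### 3.5 Proof of the capacity relation

**Overlaps.** Let $\Upsilon(j,l)=\varphi(p_j-p_l)/\sqrt{\theta_j'\theta_l'}$ on $\mathbb C^W$. This matrix is positive, with entries at most $2/L$ and trace $\tilde O(1)$. Slavnov's formula (A.2), evaluated at the points (1), becomes
$$\langle\mathcal Be_{\mathcal I},\mathcal Be_J\rangle=\det(1-\Upsilon)_{\mathcal I,J}.$$
By (6), $\iota^*\Upsilon\iota$ has norm at most $2\kappa/(1+2\kappa)$, and its trace is at most $2\kappa$. Thus $\mathcal N=\|\mathcal Be_{\mathcal I}\|^2$ is bounded below, and we may take $\psi=\mathcal N^{-1/2}\mathcal Be_{\mathcal I}$.

Put $\hat\varepsilon_i=(\varepsilon_i-\lambda_i)/\sqrt{\lambda_i(1-\lambda_i)}$. Then
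$$\Pi^{\varepsilon_i}o_i=\mathsf P_i(\varepsilon_i)\big(o_i+\hat\varepsilon_io_i^\perp\big),$$
where the $o_i^\perp$ are orthonormal and supported in $\beta(i)\setminus\mathcal I$. If $\lambda_i\in\{0,1\}$, we instead set $\hat\varepsilon_i=0$ and $o_i^\perp=0$. It follows that
$$\mathcal N^{-1/2}\langle\psi,\mathcal Bo_\varepsilon\rangle=\mathsf P(\varepsilon)\det(1-\mathsf Z\operatorname{diag}\hat\varepsilon),\qquad \mathsf Z_{il}=\big\langle o_i,(1-\iota^*\Upsilon\iota)^{-1}\iota^*\Upsilon o_l^\perp\big\rangle .$$
Here $\|\mathsf Z\|_1\prec1$. The entries of $(1-\iota^*\Upsilon\iota)^{-1}\iota^*\Upsilon$ are $O(1/L)$, so $|\mathsf Z_{il}|\le c_4b/L$.

The $k\times k$ principal minors of $\mathsf Z$ have absolute sum at most $\|\mathsf Z\|_1^k/k!$. By Hadamard's inequality, each is at most $(c_4\sqrt k\,b/L)^k$. Independence now gives
$$\mathsf E\,|\det(1-\mathsf Z\operatorname{diag}\hat\varepsilon)-1|^2\le\sum_{k\ge1}\frac{(c_4\sqrt k\,b\|\mathsf Z\|_1/L)^k}{k!}\prec\frac bL .$$
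Consequently,
$$\sum_\varepsilon\big|\mathcal N^{-1/2}\langle\psi,\mathcal Bo_\varepsilon\rangle-\mathsf P(\varepsilon)\big|\prec L^{-1/5}.\tag{26}$$

**Interpolation.** The bound (9) is trivial for $|\tau|>R/4$, so let $|\tau|\le R/4$. With $K$ taken on the support of $\rho_A$, consider the entire function
$$\Lambda(z)=\mathcal N^{-1/2}\big\langle\psi,\ e^{(z/2+i\tau)K}\mathcal B\chi_z\big\rangle .$$
We have $\|e^{sK/2}\psi\|_{(-s)}=1$ and $Z(\operatorname{Re}z,z)\le2$. Hölder's inequality and lemma 3 give $|\Lambda|\le e^{\mathsf m}$ on the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le R$, for some $1\le\mathsf m\prec1$. On the imaginary axis $\|\chi_z\|\le1$, so $\Lambda=O(1)$ there by (18).

Apply the two-constants theorem [20] to each half of the square. Seen from a point with $|\operatorname{Im}z|\le3R/4$, the three outer sides have harmonic measure $O(|\operatorname{Re}z|/R)$. Hence $\Lambda=O(1)$ at such points whenever $|\operatorname{Re}z|\le R/\mathsf m$. Cauchy's estimate then gives
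$$\Lambda(-2i\tau)-\Lambda(0)\prec|\tau|/R .$$
Up to a negligible error, $\Lambda(0)=\operatorname{tr}\rho_Ae^{i\tau K}$. By (26), (19) and (20),
$$\Lambda(-2i\tau)=\mathsf E\,e^{i\tau K_0}\Gamma_{-2i\tau}(X)+\tilde O(L^{-1/5})=\mathsf E\,e^{i\tau K_*}+\tilde O(|\tau|w+L^{-1/5}).$$
This proves (9).

**Moments.** Let $S_0=\mathsf EK_0$ and $s=\pm L^{-1/2}$. The summands of $K_0$ are independent and $O(\ln L)$, so $\ln Z(s,0)\le sS_0/2+\tilde O(1)$.

Let $\psi_\pm$ be the component of $\psi$ on which $\pm(K-S_0)>\varrho$. Then $\|\psi_\pm\|_{(-s)}\le e^{-sS_0/2-|s|\varrho/2}$, and lemma 3 gives
$$|\langle\psi_\pm,\mathcal B\chi_0\rangle|\le\exp\Big(\tilde O(1)-\frac{\varrho}{2\sqrt L}\Big).$$
Since $\mathcal N^{-1/2}\mathcal B\chi_0-\psi$ is negligible, $\|\psi_\pm\|$ is negligible for a suitable $\varrho\prec\sqrt L$. By Hoeffding's inequality, (19) and (20), $K_*$ obeys the same tail bound. Both variables have fourth moment $\tilde O(L^4)$; for $K$ this follows from the rank bound.

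We may therefore compute their first two moments with a smooth cutoff at distance $\varrho$ from $S_0$. In the variable $(K-S_0)/\sqrt L$, the resulting test functions $g$ satisfy $\int(1+|\tau|)|\hat g(\tau)|\,d\tau\prec1$. By (9), the rescaled moments agree up to $\tilde O(L^{-0.01})$. Lemma 1 is proved. ∎

### 3.6 Free-fermion spectral measure

**Lemma 4.** *Let $\vartheta\in[0,1]$ be a number and let $f\in(0,1)$.*

*(i) Let the sites of a block of length $b\to\infty$ be occupied independently, with probabilities tending uniformly to $\vartheta$. Then $b^{-1}\operatorname{tr}g(Q_f|_{\rm occupied})\to\int g\,d\mu_{\vartheta,f}$ in probability for every continuous $g$.*

*(ii) Each $S_\beta$, and the function $\mathsf s(\vartheta,\cdot)$, is concave on $[0,1]$ and symmetric about $1/2$. The function $\mathsf s(\vartheta,\cdot)$ is differentiable on $(0,1)$.*

*(iii) On $(0,1]$ we have $\mu_{\vartheta,f}=f\tilde\mu$, where $\tilde\mu$ is a probability measure on $[0,1]$ with mean $\vartheta$ and variance $\vartheta(1-\vartheta)f$. It is symmetric about $1/2$ when $\vartheta=1/2$.*

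*(iv) If $0<\vartheta<1$, then $\partial_f\mathsf s>0$ for $f<1/2$, and the support of $\mu_{\vartheta,f}$ contains at least two points of $(0,1)$.*

*Proof.* (i) It suffices to treat $g(\lambda)=\lambda^k$. By interlacing, changing $o(b)$ occupations changes the trace by $o(b)$, so we may assume equal probabilities. The part of $Q_f$ connecting the block to its complement has squared Hilbert–Schmidt norm $O(\ln b)$. The trace is therefore $\sum_{j\in\beta}\omega_j(\omega Q_f\omega)^k(j,j)+o(b)$, and the ergodic theorem applies.

(ii) On a finite set of sites, let $\mathsf v_s=(e^{-2\pi ijs})_j$. The matrix $\int_{s_1}^{s_2}\mathsf v_s\mathsf v_s^*\,ds$ is unitarily equivalent to $Q_{s_2-s_1}$. In particular $1-Q_f$ is equivalent to $Q_{1-f}$, which gives the symmetry. Differentiating once in each endpoint gives, for $t>0$,
$$\partial_f^2\ln\det(t+Q_f)=-|\mathsf v_0^*(t+Q_f)^{-1}\mathsf v_f|^2\le0 .$$
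Concavity now follows from
$$H=\int_0^\infty h_t\,dt,\qquad h_t(\lambda)=\ln\frac{(t+\lambda)(t+1-\lambda)}{t(t+1)}\ge0 .$$
By (i), both properties pass to $\mathsf s$ and to each $\int h_t\,d\mu_{\vartheta,f}$.

For differentiability, it suffices to show that second differences with step $\ell$ are $o(\ell)$. The range $t<t_*$ contributes a concave function of $f$ that is uniformly small as $t_*\to0$. Its Lipschitz constant near $f$ is therefore small. The range $t>t_*$ gives a $C^1$ function of $\lambda$, which can be approximated in $C^1$ by polynomials. Since $\partial_fQ_f=\mathsf v_f\mathsf v_f^*$, the map $f\mapsto\int g\,d\mu_{\vartheta,f}$ has Lipschitz constant at most $\|g'\|_\infty$. It remains to treat the moments.

Expand $\mathbb E\,\omega_{j_1}\cdots\omega_{j_k}$ in cumulants and sum the Fourier series. The $k$th moment becomes a finite linear combination, indexed by set partitions, of probabilities
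$$\mathbb P\big(s_1,\dots,s_k\in[0,f]\big).$$
Here $(s_1,\dots,s_k)$ is Haar distributed on a subgroup of $(\mathbb R/\mathbb Z)^k$. This subgroup is the annihilator of the lattice of cyclic differences $(j_i-j_{i+1})_i$, with $j$ constant on the parts of the partition. The summation is justified by first replacing the symbol $\mathbf 1_{[0,f]}$ with its Fejér means.

The lattice has torsion-free quotient, so the subgroup is connected. It also contains the diagonal. Hence any two coordinates are either equal, or independent and uniform. By translation invariance, the second difference of the probability is at most the probability that one coordinate lies in $[-\ell,0)$ and another in $(f,f+\ell]$. This is at most $k^2\ell^2$.

(iii) The functional $\mathbb E[\,\cdot\,(0,0)]$ is a trace on translation-covariant operators. We may therefore take $\tilde\mu$ to be the normalized spectral distribution of $Q_f\omega Q_f$ on the range of $Q_f$. Replacing $\omega$ by $1-\omega$ reflects it. The mean and variance follow from
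$$\int\lambda\,d\mu_{\vartheta,f}=\vartheta f,\qquad \int\lambda^2\,d\mu_{\vartheta,f}=\vartheta f^2+\vartheta^2f(1-f).$$

(iv) Suppose $\partial_f\mathsf s$ vanished at some $f<1/2$. Then $\mathsf s$ would take equal values at $f$ and $1/2$. So would each of the concave symmetric functions $\int h_t\,d\mu$. This is impossible, because as $t\to\infty$,
$$t^2\int h_t\,d\mu_{\vartheta,f}\to\int\lambda(1-\lambda)\,d\mu_{\vartheta,f}=\vartheta(1-\vartheta)f(1-f).$$

Finally, suppose the support lay in $\{0,\lambda_0,1\}$. Then $\lambda(\lambda-\lambda_0)(\lambda-1)$ would annihilate $\omega Q_f\omega$ almost surely. By strong continuity it would do so for every configuration $\omega$. The configuration with just two adjacent occupied sites has the two eigenvalues $f\pm\sin(\pi f)/\pi$ in $(0,1)$, a contradiction. ∎

### 3.7 Asymptotic capacity

We now prove propositions 1 and 2. Let $\mathcal I$ be random. For large $\kappa$, condition (5) fails with negligible probability, so lemma 1 applies. The limits below hold in probability over $\mathcal I$.

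**Rapidities.** The measures $L^{-1}\sum_{a\in\mathcal I}\delta_{a/L}$ converge weakly to $\vartheta(\nu)\,d\nu$. The functions $\nu\mapsto p_{L\nu}$ are uniformly Lipschitz and stay within a bounded distance of $2\pi\nu$. By (1), each limit point solves (2).

To prove uniqueness, subtract the equations for two solutions and integrate against $\vartheta$ times their difference. The arctangent is odd and increasing, so the solutions agree almost everywhere on $\{\vartheta>0\}$. By (2) they then agree everywhere. Thus, locally uniformly,
$$p_{L\nu}\to k(\nu),\qquad L/\theta'(p_{L\nu})\to k'(\nu)/2\pi .\tag{27}$$

**Linearization.** Let $n_\beta=|\mathcal I\cap\beta|$. The function $S_\beta$ is concave on $[0,1]$ with values in $[0,n_\beta\ln2]$. All its chord slopes from $f$ are therefore $O(n_\beta)$.

Consider the block containing $L\nu$, where $\vartheta$ is continuous at $\nu$. By lemma 4, the concave functions $S_\beta/b$ converge to a function differentiable at $f$. Hence the right derivative $S_\beta'(f)/b$ tends to $\sigma(\nu)$. So do the chord slopes of $S_\beta/b$ with step at most $L^{-1/4}$, uniformly in the step. Dominated convergence and the decay of $\vartheta$ give
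$$\sum_\beta\ \sup_{0<|\ell|\le L^{-1/4}}\left|\frac{S_\beta(f+\ell)-S_\beta(f)}{\ell}-S_\beta'(f)\right|=o(L).$$

By (6) and the maximum principle, the coefficient of each $\varepsilon_i-\lambda_i$ in $\delta f(p)$ is at most $2/L$. Thus $\mathsf E\,\delta f(p)^4=O(L^{-2})$. It follows that, in $L^2(\mathsf P)$,
$$K_*=K_0+\sum_\beta S_\beta'(f)\,\delta f(q_\beta)+o(\sqrt L).$$

Because $\varphi$ is even, transposing (7) turns the sum into $\sum_iv_L(q_{\beta(i)})(\varepsilon_i-\lambda_i)$, where
$$v_L(p)=\sum_\beta\varphi(p-q_\beta)\frac{S_\beta'(f)}{\theta'(q_\beta)}+\sum_{a\in\mathcal I}\varphi(p-p_a)\frac{v_L(p_a)}{\theta_a'}.$$
The maximum principle applied to $v_L/\theta'$ shows that the $v_L$ are uniformly bounded. They are then equicontinuous as well. By (27), every limit point composed with $k$ solves (3). Hence $v_L(p_{L\nu})\to v(\nu)$ locally uniformly.

**The limit.** Modes with $\min(\lambda_i,1-\lambda_i)<L^{-10}$ contribute $o(1)$ in $L^2(\mathsf P)$. We have therefore shown that
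$$K_*=\sum_iH(\lambda_i)+\sum_{i:\,0<\lambda_i<1}\Big(\ln\frac{1-\lambda_i}{\lambda_i}+v_L(q_{\beta(i)})\Big)(\varepsilon_i-\lambda_i)+o(\sqrt L).\tag{28}$$
By lemma 2 and (A.4), the first sum is $S_{\rm free}+\tilde O(L^{2/5})$.

On each block, $\Pi$ and $Q_f$ differ by $O(\ln b)$ in trace norm, so lemma 4(i) describes the distribution of the $\lambda_i$. The variance of the second sum is thus $L\,\mathcal C_c(f)+o(L)$. The coefficient is positive by lemma 4(iv), since the integrand of (4) vanishes at only one point of $(0,1)$.

The third absolute moments of the summands add up to $O(L)$, so Lyapunov's central limit theorem applies. Lemma 1 now gives proposition 2 and the convergence in probability in proposition 1.

When (5) holds, the slope bound gives $\operatorname{Var}K_*=O(L)$, hence $C=O(L)$. In every case the rank bound gives $C=O(1+N^2)$. Since (5) fails with negligible probability, convergence in mean follows. ∎

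**Proof of corollary 1.** At $f=1/2$, symmetry gives $\sigma=0$ and hence $v=0$. This proves (a).

In (b), the term of (4) linear in $v$ vanishes by the symmetry in lemma 4(iii). The quadratic term has the stated value. By lemma 4(ii) and (iv), $\sigma$ has a fixed sign and is nonzero where $\vartheta=1/2$. The Neumann series for (3) then shows that $v$ vanishes nowhere.

For (c), lemma 4(iii) gives $\tilde\mu\to\delta_\vartheta$ as $f\to0$, so $\mathsf s/f\to H(\vartheta)$. Concavity and Jensen's inequality give
$$\frac{\mathsf s(\vartheta,2f)-\mathsf s(\vartheta,f)}f\le\sigma\le\frac{\mathsf s(\vartheta,f)}f\le H(\vartheta).$$
Thus $\sigma\to H(\vartheta)$ in $L^1$, and $v\to v_0$ uniformly. The inner integral in (4), divided by $f$, is $O(\sqrt\vartheta)$. Dominated convergence finishes the proof. ∎

## 4 Conclusion and outlook

We have determined the capacity and the limiting entanglement spectrum of repulsive Lieb–Liniger eigenstates whose quantum numbers are drawn independently from a profile. The result holds at every fixed coupling and subsystem fraction. Free fermions give the correct centre of the spectrum, while its width also involves the dressing equation (3). For the equal bipartition, the limiting capacity at a given profile does not depend on the coupling.

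The proof uses real rapidities and the sign of the exponent in (12). It does not cover attractive interactions or spin chains with bound states, and it would be interesting to know whether (4) extends to them with one term for each string species. Other open questions are a closed form for $\mu_{\vartheta,f}$ and the true size of the errors in lemma 1.

## Appendix A. List of identities and inequalities

**Plancherel formula** [21, 22]. For $F$ square integrable on the ordered sector of $\mathbb R^n$,
$$\|F\|^2=\int_{q_1<\dots<q_n}\frac{|\hat F(q)|^2}{\Omega(q)}\,\frac{dq}{(2\pi)^n}.\tag{A.1}$$

**Slavnov's formula** [23, 14]. Let $k_1,\dots,k_N$ be the rapidities of an eigenstate and let $q_1,\dots,q_N$ be real. Integrating over the ordered sector of $[0,L]^N$,
$$\int\overline{\Psi_k}\Psi_q=\prod_{a,l}h(q_l,k_a)\ \det_{a,l}\left[\frac i{q_l-k_a}\left(\frac1{h(q_l,k_a)}-\frac{e^{i\theta(q_l)-i\theta(k_a)}}{h(k_a,q_l)}\right)\right].\tag{A.2}$$
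At $q_l=k_a$ the entry has the limit $\theta'(k_a)-\varphi(0)$. When $q_l$ is any other point $p_j$, it equals $-\varphi(p_j-k_a)$.

**Slater determinants** (see [24]). Let $N$ linearly independent orbitals have Gram matrices $M_A,M_B$ in the two subsystems, and let $M=M_A+M_B$. With $\alpha=1/(1+s)$, their exterior product satisfies
$$\ln\|\cdot\|_{(s)}=\tfrac12\ln\det M+\tfrac s2\operatorname{tr}H_\alpha(M^{-1/2}M_AM^{-1/2}),\qquad H_\alpha(\lambda)=\frac{\ln(\lambda^\alpha+(1-\lambda)^\alpha)}{1-\alpha}.\tag{A.3}$$
This follows by diagonalizing $M_A$ and $M_B$ simultaneously. We set $H_1=H$ and extend $H_\alpha$ by zero outside $[0,1]$.

**Continuity of entropies.** For $|\alpha-1|\le2R$ and Hermitian matrices $P,P'$ of size $\tilde O(L)$,
$$\operatorname{tr}H_\alpha(P)-\operatorname{tr}H_\alpha(P')\prec1+\|P-P'\|_1 .\tag{A.4}$$
Indeed, $H_\alpha'=O(\ln L)$ on $[L^{-10},1-L^{-10}]$ and $H_\alpha=O(L^{-9})$ elsewhere. Lidskii's inequality [25] gives the claim.

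**Finite-rank perturbations.** Let $P,P',\Delta'$ be Hermitian, with $\|\Delta'\|\le1$ and $\operatorname{rank}\Delta'\le r$. Write $g(\lambda)=\int\hat g(\tau)e^{i\tau\lambda}d\tau$. Then
$$|\mathcal D_g(P)|\le r\|g'\|_{L^1},\qquad |\mathcal D_g(P)-\mathcal D_g(P')|\le r\|P-P'\|\int\tau^2|\hat g(\tau)|\,d\tau .\tag{A.5}$$
The first bound follows from interlacing. The second follows from $\mathcal D_g(P)=\int_0^1\operatorname{tr}g'(P+t\Delta')\Delta'\,dt$ and $\|e^{i\tau P}-e^{i\tau P'}\|\le|\tau|\,\|P-P'\|$.

**Smooth kernels.** If $g$ is $C^3$ on the unit square, then
$$\big\|\big(g(j/n,l/n)\big)_{j,l=1}^n\big\|_1=O\big(n\|g\|_{C^3}\big).\tag{A.6}$$
To see this, extend $g$ periodically from a larger square. Its Fourier series converges absolutely, and each term is a rank-one matrix.
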